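# A Short Convergence Proof for Constrained Bi-level Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the $\mathcal O(1/\sqrt K)$ convergence guarantee that Mao, Xu, Liu and Zhu state for their algorithm CB-PbRL. We give a short proof based on Taylor's formula and a telescoping sum over stretches of iterations. It covers the setting of the original proof, where one parameter block is frozen. It also covers simultaneous updates when the blocks share a weight or the sampling noise has bounded density. A counterexample shows that simultaneous updates admit no uniform rate without some such condition.

## 1 Introduction

Preference-based reinforcement learning fits a reward function to an expert's comparisons of trajectories. A constrained task requires a cost function as well. Mao, Xu, Liu and Zhu [1] learn both through a bi-level problem whose lower level determines a Lagrange multiplier. Their main result [1, Theorem 5.3] says that, after $K$ iterations of CB-PbRL, an approximate subdifferential contains a vector of squared norm $\mathcal O(1/\sqrt K)$.

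The original argument has two drawbacks. The first is length. It passes through explicit hypergradient formulas, a differentiability certificate, a Clarke subdifferential approximation and a list of Lipschitz estimates [1, Appendices B, C, E–J].

The second is that it applies the smooth descent inequality across the kink where the multiplier becomes zero. Consider the local model with loss $\lambda-\theta/2$ and multiplier $\lambda=\max(\theta,0)$, whose objective is $|\theta|/2$. With step size $\alpha$, the iterates can alternate between $\pm\alpha/4$. Both points eventually pass the differentiability test, yet the objective never decreases. Hence progress cannot always be measured one step at a time.

**Contribution.** This paper makes three contributions. First, we replace the preliminary estimates by one lemma on the lower level. Second, we prove the rate by taking a single step where the kink is harmless and a geometrically distributed number of steps elsewhere. The proof uses no nonsmooth calculus, no implicit function theorem and no lemma of [1]. Third, we treat simultaneous updates, which the original proof omits, and show that they need an additional condition.

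**Related works.** Appendix A discusses earlier work and the ideas we borrow.

## 2 Model and Problem statement

**Markov Decision Process (MDP).** The MDP has states $\mathcal S$, actions $\mathcal A$, discount $\gamma\in(0,1]$, finite horizon $H$, initial law $P_0$ and kernel $P$. Policies are densities with respect to a finite nonzero measure on $\mathcal A$. Finiteness is needed for (1) below to be defined. For a function $f(s,a)$, let $J_f(\tau)=\sum_{h<H}\gamma^hf(s_h,a_h)$ and $J_f(\pi)=E^\pi J_f(\tau)$. The discounted entropy is $\mathcal H(\pi)=-E^\pi\sum_{h<H}\gamma^h\ln\pi_h(a_h|s_h)$.

**Expert's feedback.** A pair $(\tau_0,\tau_1)$ receives labels $y_r,y_c\in\{0,1\}$ and $z_0,z_1\in\{\pm1\}$ from an arbitrary fixed conditional law.

**Problem statement.** A reward $r_\phi$ and a cost $c_\psi$ are to be fitted to these labels. We write $\theta=(\phi,\psi)\in\mathbb R^d$.

## 3 Problem formulation and Constrained Bi-level Setup

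**The lower-level optimization problem.** Let $G(\lambda;\theta)=\max_\pi\{J_{r_\phi}(\pi)+\mathcal H(\pi)-\lambda J_{c_\psi}(\pi)\}$. The maximizer $\pi_{\theta,\lambda}$ is given by the standard soft Bellman recursion [2]:

$$V_H=0,\quad Q_h=r_\phi-\lambda c_\psi+\gamma PV_{h+1},\quad V_h=\ln\int_{\mathcal A}e^{Q_h}da,\quad \pi_h=e^{Q_h-V_h}.\tag{1}$$

Its value is $G=E\,V_0(s_0)$. The lower level finds $\lambda^*(\theta)=\arg\min_{\lambda\ge0}G(\lambda;\theta)$. We abbreviate $J(\theta,\lambda)=J_{c_\psi}(\pi_{\theta,\lambda})$, which equals $-\partial_\lambda G$ (Appendix C).

**The upper-level optimization problem.** Draw $\tau_0,\tau_1$ independently from $\pi_{\theta,\lambda}$. With $\Delta_f=J_f(\tau_0)-J_f(\tau_1)$ and the logistic function $\sigma$, the loss is

$$F(\theta,\lambda)=-E\Big[\ln\sigma\big((1-2y_r)\Delta_{r_\phi}\big)+\ln\sigma\big((1-2y_c)\Delta_{c_\psi}\big)+\sum_{i=0,1}\ln\sigma\big(z_iJ_{c_\psi}(\tau_i)\big)\Big].$$

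The upper level minimizes $F(\theta,\lambda^*(\theta))$.

## 4 Algorithm

This section restates CB-PbRL [1, Algorithm 1].

### 4.1 Hypergradient computation

At the current pair $(\theta_k,\lambda_k)$, set

$$v_k=\nabla_\theta F,\qquad q_k=\partial_\lambda F,\qquad n_k=\begin{cases}-\nabla_\theta J/\partial_\lambda J,&\lambda_k>0,\\0,&\lambda_k=0.\end{cases}$$

The hypergradient is $v_k+q_kn_k$. The approximate subdifferentials $S^k_\phi$ and $S^k_\psi$ of [1] are the two block projections of the segment

$$S^k=\{v_k+\kappa q_kn_k:\kappa\in[0,1]\}.$$

### 4.2 Algorithm statement

Iteration $k$ has three parts.

1. Obtain $\lambda_k$ by $t_k-1$ steps $\lambda\leftarrow\max(0,\lambda+\omega J(\theta_k,\lambda))$, where $t_k=\lceil (k+1)^{1/4}/2\rceil$. Start from a fixed $\lambda^0$ or from the previous output.
2. Test each block $x\in\{\phi,\psi\}$. It passes if $\lambda_k>(\|n_k^x\|+\delta)\epsilon_k$, or if $-J(\theta_k,\lambda_k)$ exceeds a similar threshold of size at least $\delta\epsilon_k$. A passing block gets weight $\kappa_k^x=1$. A failing block gets the weight of the shortest vector in $S_x^k$. Put $\bar g_k^x=v_k^x+\kappa_k^xq_kn_k^x$.
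3. With a sampled estimate $g_k$ of $\bar g_k$, set $\phi_{k+1}=\phi_k-\alpha_kg_k^\phi$ and $\psi_{k+1}=\psi_k-\beta_kg_k^\psi$.

## 5 Analytical result

We state the assumptions first. Let $E_k$ denote expectation given the history before $g_k$ is drawn.

**Assumption 5.1.** The functions $r_\phi,c_\psi$ and their first two parameter derivatives are uniformly bounded.

**Assumption 5.2.** There are $\xi,B>0$ such that every $\psi$ admits a policy $\bar\pi$ with densities at most $B$ and $J_{c_\psi}(\bar\pi)\le-\xi$.

**Assumption 5.3.** For $k\ge K/2$, we have $\|g_k\|\le B$ and $\|E_kg_k-\bar g_k\|\le B\epsilon_k$.

Assumption 5.1 is the stated hypothesis of [1, Theorem 5.3]. The other two make explicit what its proof uses.

That proof works with a bounded $\lambda^*$ and a uniform positive lower bound on $\partial_\lambda^2G$. These imply Assumption 5.2, with $\bar\pi=\pi_{\theta,\lambda^*+1}$. Some feasibility hypothesis is unavoidable, since $c_\psi\equiv1$ satisfies Assumption 5.1 and has no $\lambda^*$. Assumption 5.3 is the error model of [1, Appendix J], which allows a bias of order $\epsilon_k$ and controls the variance by a uniform norm bound.

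**Lemma 5.4.** *Under Assumptions 5.1 and 5.2, there are $\Lambda\ge\lambda^0$ and $\mu>0$ such that the following hold on $\mathbb R^d\times[0,\Lambda]$.*

1. *$F$ and $J$ are bounded and have bounded Lipschitz gradients.*
2. *$\partial_\lambda J\le0$ everywhere, and $\partial_\lambda J\le-\mu$ wherever $J\ge-\xi/2$.*
3. *$\lambda^*$ is unique, Lipschitz and at most $\Lambda$. For a small enough constant $\omega>0$, an inner step stays in $[0,\Lambda]$ and multiplies the distance to $\lambda^*$ by at most $1-\omega\mu$.*

The statement in [1] carries no iteration index. Its Equation (47) bounds the minimum by an average over iterations, so we read it as a guarantee for the best iterate.

**Theorem 5.5.** *Suppose Assumptions 5.1–5.3 hold. Take $\omega$ as in Lemma 5.4, $\alpha_k=c_1/\sqrt K$, $\beta_k=c_2/\sqrt K$ and $\epsilon_k=1/k^2$, with any $c_1,c_2>0$. Put $b_k=(\kappa_k^\psi-\kappa_k^\phi)q_kn_k^\psi$. Then, for all large $K$,*

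$$E\Big[\min_{K/2\le k\le K}\ \min_{g\in S^k}\|g\|^2\Big]\le\frac C{\sqrt K}+\frac CK\sum_{K/2\le k\le K}E\|b_k\|^2.\tag{2}$$

*The right side is $\mathcal O(1/\sqrt K)$ in each of the following cases.*

- *(a) One block is frozen, as in the proof in [1]. Here $\theta$ denotes the other block and $b_k=0$.*
- *(b) Both blocks move and share the weight $\kappa_k^\phi$.*
- *(c) Both blocks move exactly as in Section 4.2, and for every unit vector $e$ the law of $\langle e,g_k\rangle$ given the history has density at most $B$.*

When both blocks move, projecting $S^k$ gives both inequalities of [1, Theorem 5.3] at one common iteration. The next result, which the proof does not use, shows that the last term of (2) cannot be deleted.

**Proposition 5.6.** *For every large $K$, there is an instance satisfying Assumptions 5.1–5.3, with constants independent of $K$, that has the following property. From a suitable initial point, with $\lambda^0=0$, $\alpha_k=\beta_k=1/\sqrt K$ and $g_k=\bar g_k$, every vector of $S_\phi^k$ and $S_\psi^k$ has norm at least $1/16$ for all $k\le K$.*

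## 6 Conclusion

The rate of CB-PbRL follows from a Taylor expansion with one extra term, whose sign is that of $\partial_\lambda F$ up to second order. Where this term helps, one step makes progress. Where it hurts, a stretch of about $\sqrt K$ steps does.

## A Related work

**Constrained bi-level optimization.** The closest work is [1], and we know of no other proof of its theorem. Its subdifferential approximation comes from [3], which uses a line search and proves asymptotic convergence. Its rate argument follows the smooth analysis of [4]. Saxena and Aggarwal [5] also assume uniform strict feasibility, but replace the exact lower-level solution by a randomized response that makes the objective smooth. Bounded multipliers and dual smoothness are established for tabular problems in [6]. Lemma 5.4 uses the performance difference identity of [7].

**Subgradient methods.** Davis and Drusvyatskiy [8] obtain the same rate for weakly convex functions. The present objective need not be weakly convex, because $\partial_\lambda F$ can be negative at the kink. The displacement over one of our stretches plays the role of their proximal displacement. Chzhen and Schechtman [9] join local descent inequalities along a deterministic trajectory and obtain slower rates for general stratified functions.

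We borrow two devices directly. Using an earlier iterate as the comparison point comes from last-iterate analysis [10]. The geometric stretch length comes from [11], although here it appears only in the analysis.

## B Notion and notations

The positive constants $c,C$ may change between lines. They depend only on the bounds in the assumptions, $H$, the measure of $\mathcal A$, and $c_1,c_2,\omega,\delta,\lambda^0$. We write

$$\alpha=1/\sqrt K,\qquad F_k=F(\theta_k,\lambda_k),\qquad d_k=\operatorname{dist}(0,S^k).$$

## C Proof of Lemma 5.4

Entropies are bounded above because $\mathcal A$ has finite measure, and $\mathcal H(\bar\pi)\ge-C$ because $\bar\pi\le B$. Comparing the maximizer $\pi_{\theta,\lambda}$ with $\bar\pi$ therefore gives $\lambda J(\theta,\lambda)\le C-\lambda\xi$. Fix $\Lambda\ge\lambda^0$ so that $J(\theta,\Lambda)<0$ for all $\theta$.

**Part 1.** Consider the property of having uniformly bounded values and uniformly bounded, Lipschitz gradients in $(\theta,\lambda)$. It is preserved by sums, products, integration against finite measures, and composition with a function that is smooth near the closure of the range. By backward induction in (1), $Q_h,V_h,\pi_h$ have this property, and $\pi_h\ge c$. A trajectory has density $\prod_h\pi_h$ with respect to a fixed finite measure. Hence $F$ and $J$ have the property too.

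**Part 2.** Let $Q_h^c,V_h^c$ be the cost value functions of $\pi=\pi_{\theta,\lambda}$, and let $A_h=Q_h^c-V_h^c$. Differentiating (1) gives $\partial_\lambda Q_h=-Q_h^c$ and $\partial_\lambda V_h=-V_h^c$ by backward induction. Thus $\partial_\lambda G=-J$ and $\partial_\lambda\ln\pi_h=-A_h$.

Put $Z=\sum_h\gamma^hA_h(s_h,a_h)$. Telescoping gives $J_{c_\psi}(\pi')-J_{c_\psi}(\pi)=E^{\pi'}Z$ for every policy $\pi'$. Take $\pi'=\pi_{\theta,\lambda'}$ and differentiate at $\lambda'=\lambda$. The $A_h$ are martingale differences under $\pi$, so

$$\partial_\lambda J=-E^\pi\Big[Z\sum_hA_h\Big]=-\sum_h\gamma^hE^\pi A_h^2\le-E^\pi Z^2.$$

If $J\ge-\xi/2$, then $\xi/2\le|E^{\bar\pi}Z|\le CE^\pi|Z|$, since $\bar\pi_h/\pi_h\le C$. This bounds $E^\pi Z^2$ below by a constant $\mu>0$.

**Part 3.** The convex function $G$ has a minimizer $\lambda^*\in[0,\Lambda]$. It satisfies $J(\theta,\lambda^*)\le0$, with equality if $\lambda^*>0$. Decrease $\mu$ so that $\mu\Lambda\le\xi/2$. Then

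$$(\lambda^*-\lambda)J(\theta,\lambda)\ge\mu(\lambda^*-\lambda)^2\qquad(0\le\lambda\le\Lambda).\tag{3}$$

Indeed, let $\lambda\neq\lambda^*$. If $J(\theta,\lambda)\ge-\xi/2$, integrate Part 2 between $\lambda$ and $\lambda^*$. Otherwise $\lambda>\lambda^*$ and $-J(\theta,\lambda)\ge\mu\Lambda$.

Inequality (3) gives uniqueness. If $\lambda^*(\theta')>\lambda^*(\theta)$, it also gives

$$\mu\big(\lambda^*(\theta')-\lambda^*(\theta)\big)\le J(\theta',\lambda^*(\theta))-J(\theta,\lambda^*(\theta))\le C\|\theta'-\theta\|.$$

Finally, take $\omega$ with $\omega\sup|\partial_\lambda J|\le1$ and $\omega\mu<1$. The inner step is a nondecreasing map fixing $\lambda^*$, so it never passes $\lambda^*$. By (3), it covers at least a fraction $\omega\mu$ of the distance to $\lambda^*$. ∎

## D Proof of Theorem 5.5

In the coordinates $(\phi/\sqrt{c_1},\psi/\sqrt{c_2})$, the update is $\theta_{k+1}=\theta_k-\alpha g_k$. This rescaling changes only constants. Let $\kappa_k=\kappa_k^\phi$, or the weight of the moving block in case (a), and put

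$$u_k=v_k+\kappa_kq_kn_k\in S^k,\qquad e_k=E_kg_k-u_k.$$

All iteration indices below are at least $K/2$, so $\|e_k\|^2\le C\|b_k\|^2+C\alpha^2$. For the analysis, continue the run beyond $K$ with $g_k=u_k$, so that $e_k=0$ there.

**Step 1: Taylor's formula with a kink term.** Let $K$ be large. By Lemma 5.4(3), the last two inner iterates lie within $\alpha^2$ of $\lambda^*(\theta_k)$. Hence $J(\theta_k,\lambda_k)\le C\alpha^2$.

If $\lambda_k>0$, the last inner step was not truncated, so $|J(\theta_k,\lambda_k)|\le C\alpha^2$. In that case $\partial_\lambda J\le-\mu$, and thus $\|n_k\|\le C$. A weight below one requires a failed test, so $(1-\kappa_k)\lambda_k\le C\alpha^2$ in all cases.

For any two indices $j,k$, write $x=\theta_j-\theta_k$ and $\rho=\|x\|+\alpha$. Lemma 5.4 gives

$$|\lambda_j-\lambda_k|+\|v_j-v_k\|+|q_j-q_k|\le C\rho,\qquad \|n_j-n_k\|\le C\rho\ \text{ if }\lambda_j,\lambda_k>0.\tag{4}$$

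With $D_{jk}=\lambda_j-\lambda_k-\kappa_k\langle n_k,x\rangle$, we claim

$$F_j-F_k=\langle u_k,x\rangle+q_kD_{jk}+\mathcal O(\rho^2),\qquad -C\rho^2\le D_{jk}\le C\rho.\tag{5}$$

The equality is Taylor's formula for $F$, and the upper bound follows from (4). For the lower bound, if $\lambda_k=0$ then $D_{jk}=\lambda_j\ge0$. If $\lambda_k>0$, Taylor's formula for $J$ gives

$$C\alpha^2\ge J(\theta_j,\lambda_j)-J(\theta_k,\lambda_k)=\partial_\lambda J(\theta_k,\lambda_k)\,\big(\lambda_j-\lambda_k-\langle n_k,x\rangle\big)+\mathcal O(\rho^2).$$

Hence $\lambda_j-\lambda_k-\langle n_k,x\rangle\ge-C\rho^2$. Averaging this with $\lambda_j-\lambda_k\ge-\lambda_k$, using weights $\kappa_k$ and $1-\kappa_k$, proves (5).

Call $k$ *critical* if $\lambda_k>0$ and $q_k>0$, and let $\chi_k$ indicate this event. Set $W_k=F_k-C_0\alpha\chi_k$, with $C_0$ fixed in Step 2. We will find for each $k$ a length $\ell\ge1$ such that

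$$E_k[W_{k+\ell}-W_k]\le\alpha E_k\sum_{i=k}^{k+\ell-1}\big(-c\,d_k^2+C\alpha+C\|e_i\|^2\big).\tag{6}$$

**Step 2: a noncritical index takes $\ell=1$.** Apply (5) with $j=k+1$, so that $\rho\le C\alpha$. If $q_k\le0$, then $q_kD_{jk}\le C\alpha^2$. If $q_k>0$, then $\lambda_k=0$ and $D_{jk}=\lambda_{k+1}\le C\alpha$. In this case, unless $k+1$ is critical, either $\lambda_{k+1}=0$ or $q_k\le q_k-q_{k+1}\le C\alpha$.

Thus $q_kD_{jk}\le C\alpha^2+C_0\alpha\chi_{k+1}$ for some constant $C_0$. It follows that

$$E_k[W_{k+1}-W_k]\le-\alpha\langle u_k,u_k+e_k\rangle+C\alpha^2\le-\tfrac\alpha2\|u_k\|^2+\tfrac\alpha2\|e_k\|^2+C\alpha^2.$$

Since $\|u_k\|\ge d_k$, this gives (6).

**Step 3: a critical index takes a geometric length.** For every $j\ge k$,

$$F_j-F_k\le\langle u_j,x\rangle+C\rho^2,\qquad \operatorname{dist}(u_j,S^k)\le C\rho.\tag{7}$$

The first bound is (5) with $j$ and $k$ exchanged, because $q_k>0$ gives

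$$q_jD_{kj}=q_kD_{kj}+(q_j-q_k)D_{kj}\ge-C\rho^2.$$

The second follows from (4): compare $u_j$ with $v_k$ if $\lambda_j=0$, and with $v_k+\kappa_jq_kn_k$ otherwise.

Let $N$ be independent of the run and geometric on $\{0,1,\dots\}$ with mean $m=T/\alpha$, where $T$ is chosen below. Since $P(N>i)=mP(N=i)$, every sequence $(f_i)$ independent of $N$ and of at most polynomial growth satisfies

$$E\sum_{i<N}f_i=m\,Ef_N.\tag{8}$$

Set $j=k+N$ and $R=E_k\|x\|^2$, where $E_k$ now also averages over $N$. Apply (8) to the increments of $\theta_{k+i}-\theta_k$ and of its squared norm:

$$E_kx=-T\,E_k(u_j+e_j),\qquad R\le-2T\,E_k\langle u_j+e_j,x\rangle+CT\alpha.\tag{9}$$

The second relation and the first bound in (7) give

$$E_k[F_j-F_k]\le\Big(C_1-\frac1{2T}\Big)R+C\alpha+E_k\|e_j\|^2,$$

with $C_1$ independent of $T$. Choose $T=1/(2C_1+2)$, so that the coefficient of $R$ is $-1$.

Since $S^k$ is convex, $d_k\le\|E_ku_j\|+E_k\operatorname{dist}(u_j,S^k)$. The remaining halves of (7) and (9) therefore give $d_k^2\le C(R+\alpha^2+E_k\|e_j\|^2)$. Also $|W_{j+1}-F_j|+|W_k-F_k|\le C\alpha$. Together these yield

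$$E_k[W_{j+1}-W_k]\le-c\,d_k^2+C\alpha+CE_k\|e_j\|^2.$$

Take $\ell=N+1$. Then $T\le\alpha E\ell\le2$, and (8) gives $TE_k\|e_j\|^2\le\alpha E_k\sum_{i=k}^{j}\|e_i\|^2$. So (6) holds.

**Step 4: summation.** Start at $\lceil K/2\rceil$ and repeatedly pass from $k$ to $k+\ell$ until the index exceeds $K$. Use a fresh $N$ at each critical start. Each start is determined by the history and the earlier lengths, so (6) applies to it.

The stretches have total length at least $K/2$. By memorylessness, their expected total length is at most $K+m\le2K$. Since $W$ is bounded, summing (6) gives

$$c\,\alpha K\,E\min_{K/2\le k\le K}d_k^2\le C+C\alpha^2K+C\alpha\sum_{K/2\le k\le K}E\|e_k\|^2.$$

Dividing by $\alpha K=\sqrt K$ proves (2). Cases (a) and (b) follow because $b_k=0$.

**Case (c).** If $b_{k+1}\ne0$, then $\lambda_{k+1}>0$ and some block fails its test. By Step 1, both $\lambda_{k+1}$ and $|J(\theta_{k+1},\lambda_{k+1})|$ are at most $C\alpha^2$. With $w=\nabla_\theta J(\theta_k,0)$, Lemma 5.4 then gives

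$$|J(\theta_k,0)-\alpha\langle w,g_k\rangle|\le C\alpha^2,\qquad\|b_{k+1}\|\le C(\|w\|+\alpha).$$

The first event has conditional probability at most $\min(1,C\alpha/\|w\|)$. Since $w$ is bounded, $E_k\|b_{k+1}\|^2\le C\alpha$. The initial term of the sum in (2) is at most $C$, so the right side of (2) is $\mathcal O(\alpha)$. ∎

## E Proof of Proposition 5.6

**The instance.** Take $H=1$, one state, $\mathcal A=(\mathbb R/2\pi\mathbb Z)^2$ and $\phi,\psi\in\mathbb R^2$. Let $y_r,y_c$ be fair coins and $z_0=z_1=1$. For maps $X(\phi),Y(\psi)\in\mathbb R^2$ chosen below, put

$$r_\phi=\eta[\cos(a_1-X_1)+\cos(2a_2-2X_2)],\qquad c_\psi=\eta[\cos(a_1+Y_1)+\cos(a_2+Y_2)].$$

Assumption 5.2 holds with $\bar\pi\propto e^{-c_\psi}$. Translating the action shows that $F$ and $J$ depend only on $\lambda$ and $x=X+Y$. Expanding the logistic loss gives

$$F=4\ln2-J+\tfrac14\big(\operatorname{Var}r_\phi+2Ec_\psi^2-J^2\big)+\mathcal O(\eta^4),$$

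and the first derivatives of the remainder are also $\mathcal O(\eta^4)$.

At $\lambda=0$, we have $J=\eta\zeta\cos x_1$, where $\zeta=E\cos a_1=\eta/2+\mathcal O(\eta^3)$. The part of $Ec_\psi^2$ that depends on $x_2$ is $\frac12\eta^2\zeta\cos2x_2$. So at $x^\circ=(\pi/2,\pi/4)$ and $\lambda=0$,

$$J=0,\quad\nabla_xJ=(-\eta\zeta,0),\quad\partial_{x_2}F=-\eta^3/4+\mathcal O(\eta^4),\quad q:=\partial_\lambda F=\eta^2+\mathcal O(\eta^3).$$

Fix a small $\eta>0$. Then $q>0$, and $\nabla_xF$ and $n=-\nabla_xJ/\partial_\lambda J$ are linearly independent. Hence there are affine $X,Y$ with $x=x^\circ+M\theta$ and

$$M^\top\nabla_xF=v:=\tfrac18(-2,1,-2,1),\qquad qM^\top n=w:=(1,0,2,0).$$

Put $g=\frac18(6,1,0,1)$. The vector $g+v$ is orthogonal to $v$ and $w$, so $M(g+v)=0$. Moreover $\langle w,v\rangle<0<\langle w,g\rangle$, and $\nabla_\theta J$ at the origin is a positive multiple of $w$.

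**The approach.** Let $k_1=\lceil c_0\sqrt K\rceil$ and $\theta_{k_1}=0$. Define the earlier iterates by inverting $\theta\mapsto\theta-\alpha\nabla_\theta F(\theta,0)$, which is a bijection for small $\alpha$. For a small constant $c_0$, the gradients along this path are close to $v$. Their second and fourth coordinates are therefore at least $1/16$, and $J(\theta_k,0)<0$ for $k<k_1$. Thus $\lambda_k=0$ and the algorithm follows this path.

**The cycle.** From $k_1$ on, prescribe the directions $g,v,g,v,\dots$. Then $x$ alternates between $x^\circ$ and $x^\circ-\alpha Mg$.

All the $\phi_k$ are at least $\alpha/16$ apart, and so are the $\psi_k$. Add to $X,Y$ disjoint smooth bumps of radius $\alpha/32$ around these points, for $k_1\le k\le K$. This lets us change each value by $\mathcal O(\alpha^2)$ and each Jacobian by $\mathcal O(\alpha)$, while Assumption 5.1 holds uniformly in $K$. Use the bumps as follows.

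- At a $v$-step, $J(\theta_k,0)<0$, so $\lambda_k=0$. Adjust the Jacobians so that $v_k=v$. The algorithm takes the direction $v$.
- At a $g$-step, shift $x_1$ by $\mathcal O(k^{-2})=\mathcal O(\alpha^2)$ so that $\lambda^*=(\delta+\frac3{2q})/k^2$. Then $\lambda_k-\lambda^*$ and $J(\theta_k,\lambda_k)$ are $o(k^{-2})$. Adjust the Jacobians so that $v_k=v$ and $q_kn_k=w$. Now $\|n_k^\phi\|=1/q+o(1)$ and $\|n_k^\psi\|=2/q+o(1)$, so $\phi$ passes its test and $\psi$ fails. The weights are $1$ and $1/8$, which give the direction $g$.

The algorithm therefore follows the prescribed path. At every iteration, each vector of $S^k_\phi$ and $S^k_\psi$ has second coordinate at least $1/16$. ∎

## F Limitation

We do not obtain the rate from Assumption 5.1 alone, under which the problem may be undefined. As in [1], the accuracy of the sampled direction is assumed and is not derived for a particular estimator. For separate weights without the noise condition, we prove only (2). Proposition 5.6 excludes a uniform rate in that case, but its instance depends on $K$, so it does not decide whether one fixed instance can fail for infinitely many $K$. The separate policy performance bound [1, Theorem 5.4] is not considered here.
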